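# A Critical Batch Size for the L-BFGS Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive batching is meant to make sampled gradients accurate enough for L-BFGS to profit from curvature, yet its known convergence rates are no better than those of the gradient method. We ask at what batch size the profit appears. We also ask whether the tests of Bollapragada et al. (2018b), which measure noise after multiplication by the quasi-Newton matrix, ensure that this size is reached. They do not. On quadratics with high-dimensional noise, batches of the size prescribed by these tests keep the L-BFGS matrix bounded independently of the condition number $\kappa$, whatever the tolerances. With the steplength of the original theory, the method then needs $\Omega(\kappa)$ iterations. With the older Euclidean norm test, the same method descends a narrow valley in $O(\log\kappa)$ iterations and uses fewer samples in total. We also locate, within a constant factor, the batch size at which the complexity drops from linear to logarithmic in $\kappa$. It is the gradient noise scale divided by the L-BFGS memory.

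## 1 Introduction

The L-BFGS method (Liu & Nocedal, 1989) learns curvature only along the steps that it takes. When the gradient is sampled, these steps are partly noise. The batch size therefore affects both the accuracy of the current step and the information stored for later steps. This is so even if every curvature pair is exact.

Bollapragada et al. (2018b) proposed a progressive batching L-BFGS method whose batch size is controlled by the variance of the quasi-Newton direction $H_kg_k$, rather than that of the gradient $g_k$. Their aim was to make full use of the curvature information in $H_k$. Their analysis treats $H_k$ as an arbitrary matrix with bounded eigenvalues, so it cannot tell whether this aim is met.

In this paper we follow the interaction between the test and the matrix. When $H_k$ begins to detect a flat direction, the vector $H_k\nabla F(x_k)$ becomes longer, and the test admits more noise. The added noise turns the next step away from the flat direction, and the learning stops. A test on the gradient itself has no such feedback. We show that the resulting difference in iteration counts is exponential.

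### 1.1 Literature Review

The norm test for sample selection is due to Byrd et al. (2012), and the inner product and orthogonality tests to Bollapragada et al. (2018a). For the stochastic gradient method, Espath et al. (2021) showed that the two approaches are equivalent in rate and cost. O'Leary-Roseberry & Bollapragada (2024) use a norm test weighted by a Hessian approximation. Their matrix is an average of sampled Hessians and is not learned from the steps.

Convergence of L-BFGS with sampled or noisy gradients was established by Byrd et al. (2016), Moritz et al. (2016), Berahas et al. (2016), Meng et al. (2020) and Shi et al. (2022), among others. These analyses pass through eigenvalue or angle bounds, and the resulting rates do not improve on those for $H_k=I$.

With exact gradients and exact line searches, L-BFGS reduces to conjugate gradients on a quadratic (Nocedal, 1980). An isolated small eigenvalue then costs only logarithmically many iterations (Axelsson & Lindskog, 1986). That argument rests on conjugacy, which is lost in our setting.

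Critical batch sizes for first-order methods were studied by McCandlish et al. (2018), who introduced the gradient noise scale, and by Zhang et al. (2019), whose noisy quadratic model we adopt. The work closest in spirit to ours is that of Asl & Overton (2021; 2026). They derive a failure condition for memoryless BFGS in a nonsmooth valley from a scalar recursion for the slope of the search direction. Their problem is deterministic.

### 1.2 Contributions

We prove three results. First, the quasi-Newton tests prevent L-BFGS from resolving small eigenvalues, on a general class of quadratics. Second, the norm test yields a linear rate whose dependence on $\kappa$ is logarithmic, on quadratics with one flat direction. To our knowledge, no such speed-up was known for L-BFGS under relative gradient noise of constant size. Third, the batch size that separates the two behaviors is inversely proportional to the memory.

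## 2 Progressive Batching on a Noisy Quadratic

We consider the problem
$$
\min_{x\in\mathbb R^d}F(x)=\mathbb E f(x;z),\qquad f(x;z)=\tfrac12x^TAx+z^Tx,\qquad z\sim N(0,\Sigma),
$$
where $A\preceq I$ has smallest eigenvalue $\mu=1/\kappa\in(0,1/2]$. The iteration is
$$
x_{k+1}=x_k-\alpha_kH_kg_k,\qquad g_k=\nabla F_{S_k}(x_k).
$$
Here $F_{S_k}$ is the average of $f$ over a fresh batch $S_k$, whose size $n_k$ is fixed before the batch is drawn.

### 2.1 Sample Size Selection

Let $h_k=H_k\nabla F(x_k)$. The variances of a single-sample direction along and across $h_k$ are
$$
V_k^\parallel=\frac{h_k^TH_k\Sigma H_kh_k}{\|h_k\|^2},\qquad V_k^\perp=\operatorname{tr}(H_k\Sigma H_k)-V_k^\parallel .
$$
The inner product quasi-Newton (IPQN) test and the orthogonality test, in the exact-variance form analyzed in the supplement of Bollapragada et al. (2018b), are
$$
V_k^\parallel/n_k\le\theta^2\|h_k\|^2,\qquad V_k^\perp/n_k\le\nu^2\|h_k\|^2. \tag{1}
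$$
We call these the *quasi-Newton tests*, and write $N_k$ for the smallest real value of $n_k$ that satisfies both. We compare them with the *norm test*
$$
\operatorname{tr}\Sigma/n_k\le\eta^2\|\nabla F(x_k)\|^2. \tag{2}
$$

### 2.2 The Line Search

A trial steplength in $(0,1]$ is halved until
$$
F_{S_k}(x_k-\alpha_kH_kg_k)\le F_{S_k}(x_k)-c_1\alpha_kg_k^TH_kg_k,
$$
where $c_1\in(0,1/4]$ is fixed. Bollapragada et al. (2018b) analyze a constant steplength. In practice they start the search from a sample estimate of
$$
\bigl(1+\operatorname{tr}\Sigma/(n_k\|\nabla F(x_k)\|^2)\bigr)^{-1}. \tag{3}
$$

### 2.3 Quasi-Newton Updates

We set $s_k=x_{k+1}-x_k$ and take gradient differences on a common batch, so that $y_k=As_k$ exactly. We let $H_0=I$ and $\gamma_0=1$. For $k\ge1$, $H_k$ is the L-BFGS matrix with memory $m$ built from
$$
\gamma_kI,\qquad\gamma_k=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}},
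$$
and the pairs with indices in $W_k=\{j\ge0:k-m\le j<k\}$. Any threshold for skipping pairs is taken to be below $\mu$, so no pair is skipped.

### 2.4 A Narrow Valley

We call the problem a *valley* if $d\ge2$ and
$$
\Sigma=A=\operatorname{diag}(\mu,\lambda_2,\dots,\lambda_d),\qquad 0.9\le\lambda_i\le1 .
$$
The relation $\Sigma=A$ is that of least squares with Gaussian responses. The first coordinate axis is the *floor*, and the valley is *round* if all $\lambda_i=1$. The relevant noise level is
$$
\chi_k=\frac{d}{2\mu F(x_k)\,n_k}.
$$
On the floor, $2\mu F=\|\nabla F\|^2$, so $\chi_k$ is essentially the variance ratio in (3).

The following heuristic is not used in the proofs, but it explains the results. Take a round valley, $m=1$ and $\chi_k=\chi$, and let $d,\kappa\to\infty$ and $\alpha_k\to0$. The squared ratio $t_k$ between the components of the step along and across the floor then obeys
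$$
t_{k+1}=\frac{(1+2t_k)^2}{t_k+\chi}.
$$
Started from zero, this recursion stays bounded if $\chi\ge4+2\sqrt3$ and grows geometrically otherwise. If the orthogonality test holds with equality, however, then $\chi=\nu^2((1+2t_k)^2+t_k)$. This forces $t_{k+1}\le1/\nu^2$, however small $\nu$ is.

## 3 Convergence Analysis

Throughout, $c$ and $C$ denote positive constants that do not depend on $\kappa$, $d$ or $x_0$. Our first result allows an arbitrary spectrum. It asks only that the noise be spread over many directions whose average curvature is not small. Let $d_{\rm eff}=\operatorname{tr}\Sigma/\|\Sigma\|$.

**Theorem 3.1.** *Fix $m\ge1$, $\theta,\nu>0$, $R\ge1$ and $\bar\lambda\in(0,1]$. There are constants $\Lambda,C,c$, depending only on these numbers, with the following property. Suppose that*
$$
\operatorname{tr}(A\Sigma)\ge\bar\lambda\operatorname{tr}\Sigma,\qquad d_{\rm eff}\ge C\log\kappa,\qquad N_k\le n_k\le R\lceil N_k\rceil\ \text{ for all }k,
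$$
*and that the trial steplength is a constant*
$$
\alpha\le\frac1{(1+\theta^2+\nu^2)\Lambda}. \tag{4}
$$
*Let $x_0$ be an eigenvector of $A$ for $\mu$ with $F(x_0)\le c\operatorname{tr}\Sigma$, and let $K=\lfloor\kappa/160\rfloor$. Then, with probability at least $9/10$,*
$$
H_k\preceq\Lambda I\quad\text{and}\quad F(x_k)\ge\tfrac14F(x_0)\qquad\text{for all }k\le K,
$$
*and $\sum_{k<K}n_k\ge c\,\alpha K^2\operatorname{tr}\Sigma/F(x_0)$.*

Condition (4) is the steplength condition in Theorem 3.1 of Bollapragada et al. (2018b). Thus the linear dependence on $\kappa$ in their bound is attained by actual L-BFGS matrices with exact pairs. The restriction on $F(x_0)$ only excludes points at which a single sample is already more than the tests require.

The norm test behaves differently.

**Theorem 3.2.** *Fix $m\ge2$ and $\alpha\in(0,1]$. There are constants $\eta_0,c>0$, depending only on $m,\alpha,c_1$, with the following property. On any valley, suppose that every batch satisfies (2) with $\eta\le\eta_0$ and that every trial steplength lies in $[0.95\alpha,\alpha]$. Then, for any $x_0\neq 0$ and $K$, with probability at least $1-2Ke^{-d/16}$,*
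$$
F(x_k)\le3F(x_0)\exp\Bigl(-\frac{ck}{\log\kappa}\Bigr)\qquad\text{for all }k\le K. \tag{5}
$$

The theorem covers constant trial steplengths and, with $\alpha=1$, formula (3). It also covers batch sizes that are never reduced. For comparison, the gradient method with steplengths at most one needs $\Omega(\kappa)$ iterations from the floor, even with exact gradients.

**Corollary 3.3.** *Fix $m\ge2$, any tolerances $\theta,\nu>0$, a constant trial steplength satisfying (4) with $R=1$ and $\bar\lambda=0.45$, and $\eta\le\eta_0$. Consider a valley with $d\ge C\log\kappa$ and a point $x_0$ on its floor with $0<F(x_0)\le cd$. If each rule uses its smallest admissible batches, then with probability at least $9/10$ the cost of reaching $F<F(x_0)/4$ is as follows.*

| Rule | Iterations | Samples |
|---|---|---|
| Quasi-Newton tests (1) | $\Omega(\kappa)$ | $\Omega(\kappa^2d/F(x_0))$ |
| Norm test (2) | $O(\log\kappa)$ | $O(\kappa\log\kappa\cdot d/F(x_0))$ |

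*Proof.* On a valley, $d_{\rm eff}\ge\operatorname{tr}A\ge0.45d$ and $\operatorname{tr}(A^2)/\operatorname{tr}A\ge\operatorname{tr}A/d\ge0.45$, so both theorems apply. Until the target is reached we have $\|\nabla F(x_k)\|^2\ge\mu F(x_0)/2$, which bounds the batches required by (2). ∎

We next locate the transition.

**Theorem 3.4.** *Fix $m\ge2$ and a positive number $\chi\notin[2m,20m]$. For every sufficiently small constant trial steplength $\alpha$, there are constants $C,c$ such that the following holds on every round valley with $\kappa\ge C$.*

*(a) Let $\chi<2m$, and suppose that $\chi_k\le\chi$ for all $k$. Then, for any $x_0\neq 0$ and $K$, (5) holds with probability at least $1-CKe^{-cd}$.*

*(b) Let $\chi>20m$. Suppose that $x_0$ lies on the floor, $\chi_0=\chi$, and $n_k=n_0$ for all $k$. Then, with probability at least $1-C\kappa e^{-cd}$, we have $F(x_k)>F(x_0)/2$ for all $k\le c\kappa$. Moreover, at all these iterations the batch passes the IPQN test if $\theta^2\ge C/d$, and the orthogonality test if $\nu^2\ge C$.*

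To interpret this result, start on the floor and let $\mathcal B=d/\|\nabla F(x_0)\|^2$, which is the gradient noise scale up to a factor tending to one. Use a constant batch size $n$, with $n/\mathcal B$ held fixed and $d\ge C\log\kappa$.

- If $n>\mathcal B/m$, then $\chi_k\le2\chi_0<2m$ until $F$ is halved, and halving takes $O(\log\kappa)$ iterations.
- If $n<\mathcal B/(20m)$, halving takes $\Omega(\kappa)$ iterations.

Memory thus substitutes for batch size. For large $m$, the speed-up occurs even when the sampled gradient on the floor is dominated by noise.

Algorithm 1 of Bollapragada et al. (2018b) imposes only the IPQN test and never reduces the batch. Part (b) shows that its exact-variance version, run with a small trial steplength, keeps a subcritical batch for $\Omega(\kappa)$ iterations. This holds for every $\theta$ once $d$ is large.

The proofs of the three theorems are given in the appendices.

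## 4 Final Remarks

For the stochastic gradient method, the choice between variance tests is largely a matter of constants. For L-BFGS it can change the complexity from $\kappa$ to $\log\kappa$. Our results suggest retaining a test on the unpreconditioned gradient, and Theorem 3.4 suggests that its squared tolerance can grow in proportion to the memory.

The analysis has limits. It concerns quadratics with additive Gaussian noise and exact-variance tests. The upper bounds require a single flat direction, and Theorems 3.1 and 3.4 use trial steplengths that are small, although independent of $\kappa$. We have not closed the gap between $2m$ and $20m$. Nor have we settled the case in which both tests in (1) are strict and the batch is never reduced. Theorem 3.1 indicates that any speed-up there must come from batches that exceed the tests' requirement by a factor growing with $\kappa$.

## A The L-BFGS Matrix on a Quadratic

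We work in the variables
$$
w_k=A^{1/2}x_k,\qquad r_k=A^{-1/2}g_k=w_k+\xi_k,\qquad M_k=A^{1/2}H_kA^{1/2},
$$
and put
$$
p_k=M_kr_k,\qquad q_k=p_k/\|p_k\|,\qquad G_k=r_k^Tp_k .
$$
Almost surely $p_k\ne0$. In these variables,
$$
w_{k+1}=w_k-\alpha_kp_k,\qquad F_k:=F(x_k)=\tfrac12\|w_k\|^2,\qquad\|\nabla F(x_k)\|^2=w_k^TAw_k.
$$
The batch objective is $\frac12\|w\|^2+\xi_k^Tw$, so the Armijo condition reads
$$
\alpha_k\|p_k\|^2\le2(1-c_1)G_k. \tag{6}
$$

The BFGS update with pair $j$ takes the familiar form $M-I\mapsto Q_j(M-I)Q_j$, where $Q_j=I-q_jq_j^T$. Let $\Pi_k$ be the product of the $Q_j$, $j\in W_k$, with indices increasing from left to right. Then
$$
M_k=I-\Pi_k^T\Pi_k+\gamma_k\Pi_k^TA\Pi_k. \tag{7}
$$
For $k\ge1$ we have $\gamma_k=1/(q_{k-1}^TAq_{k-1})\ge1$ and $M_kq_{k-1}=q_{k-1}$. Each update increases the inverse of $H$ by at most $y_jy_j^T/y_j^Ts_j\preceq I$. Hence
$$
H_k\succeq I/(m+1),\qquad M_k\succeq A/(m+1). \tag{8}
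$$

We need some facts about products of projections. The bound $\ell\le4\tau$ below is Gao's (2015) quantum union bound. We include a short proof.

**Lemma A.1.** *Let $q_1,\dots,q_l$ be unit vectors, and let $a_0=a$ and $a_i=(I-q_iq_i^T)a_{i-1}$. Put $\tau=\sum_i(q_i^Ta)^2$ and $\ell=\|a\|^2-\|a_l\|^2$. Then, for every $i\ge1$,*
$$
\|a-a_i\|^2\le\tau,\qquad a^T(a-a_l)\le2\tau,\qquad(q_i^Ta)^2/i\le\ell\le4\tau .
$$

*Proof.* The decomposition $a-a_i=q_iq_i^Ta+(I-q_iq_i^T)(a-a_{i-1})$ is orthogonal, which gives the first bound.

With $b_j=q_j^Ta_{j-1}$ we have $a-a_i=\sum_{j\le i}b_jq_j$ and $\ell=\sum_jb_j^2$. Hence $a^T(a-a_l)\le\sqrt{\tau\ell}$. Since $\ell\le2a^T(a-a_l)$, it follows that $\ell\le4\tau$ and $a^T(a-a_l)\le2\tau$.

Finally, $|q_i^Ta|=|q_i^T(a-a_i)|\le\sum_{j\le i}|b_j|\le\sqrt{i\ell}$. ∎

Call a step $s$ *$\beta$-curved* if $s^TAs\ge\beta\|s\|^2$.

**Lemma A.2.** *Let $\beta\in(0,1]$. If $s_j$ is $\beta$-curved for all $j\in W_k$, then $\gamma_k\le1/\beta$ and $H_k\preceq(8m/\beta^2)I$.*

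*Proof.* By Cauchy–Schwarz, $s^TAs/s^TA^2s\le\|s\|^2/s^TAs$, which bounds $\gamma_k$. For a unit vector $g$, apply Lemma A.1 to $a=A^{-1/2}g$ and $a_l=\Pi_ka$. Here
$$
\tau=\sum_{j\in W_k}\frac{(s_j^Tg)^2}{s_j^TAs_j}\le\frac m\beta .
$$
By (7), $g^TH_kg=a^TM_ka\le4\tau+\gamma_k(1+\sqrt\tau)^2\le8m/\beta^2$. ∎

We also use two standard facts about a vector $\zeta\sim N(0,\Gamma)$. By Lemma 1 of Laurent & Massart (2000), for $\varepsilon\in(0,1]$,
$$
\mathbb P\bigl(\,|\|\zeta\|^2-\operatorname{tr}\Gamma|\ge\varepsilon\operatorname{tr}\Gamma\bigr)\le2\exp\Bigl(-\frac{\varepsilon^2\operatorname{tr}\Gamma}{16\|\Gamma\|}\Bigr). \tag{9}
$$
By Anderson's (1955) inequality, $\mathbb P(\|h+\zeta\|\le t)\le\mathbb P(\|\zeta\|\le t)$ for all fixed $h$ and $t$.

## B Analysis of the Quasi-Newton Tests

Let $\vartheta=\min(\theta,\nu)$. From (1),
$$
\frac{\operatorname{tr}(H_k\Sigma H_k)}{(\theta^2+\nu^2)\|h_k\|^2}\le N_k\le\frac{\operatorname{tr}(H_k\Sigma H_k)}{\vartheta^2\|h_k\|^2}. \tag{10}
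$$
Define
$$
\beta=\frac{\bar\lambda}{72(1+R/\vartheta^2)},\qquad\Lambda=\frac{8m}{\beta^2}.
$$
The next lemma holds for arbitrary steplengths.

**Lemma B.1.** *Assume that $\operatorname{tr}(A\Sigma)\ge\bar\lambda\operatorname{tr}\Sigma$ and $d_{\rm eff}\ge8m\Lambda^2/\bar\lambda$. If the steps in memory are $\beta$-curved and $n_k\le2RN_k$, then $s_k$ is $\beta$-curved with conditional probability at least $1-4e^{-cd_{\rm eff}}$.*

*Proof.* By Lemma A.2, the matrix $E=H_k-\gamma_kI$ has norm at most $\Lambda$. Its rank is at most $2m$, so
$$
\|E\Sigma^{1/2}\|_F^2\le2m\Lambda^2\|\Sigma\|\le\tfrac14\operatorname{tr}(A\Sigma).
$$
Since $\gamma_k\ge1$, it follows that
$$
\|H_k\Sigma^{1/2}\|_F\le\tfrac32\gamma_k\sqrt{\operatorname{tr}\Sigma},\qquad\|A^{1/2}H_k\Sigma^{1/2}\|_F\ge\tfrac12\gamma_k\sqrt{\operatorname{tr}(A\Sigma)}.
$$
The step is parallel to $h_k+\zeta$, where $\zeta\sim N(0,\Gamma)$ and $\Gamma=H_k\Sigma H_k/n_k$. The last display gives
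$$
\operatorname{tr}(A\Gamma)\ge\frac{\bar\lambda}9\operatorname{tr}\Gamma,\qquad\frac{\operatorname{tr}\Gamma}{\|\Gamma\|}\ge\frac{\operatorname{tr}(A\Gamma)}{\|\Gamma\|}\ge\frac{\bar\lambda d_{\rm eff}}{4\Lambda^2}.
$$
By (9) and Anderson's inequality, with the stated probability,
$$
\|\zeta\|^2\le2\operatorname{tr}\Gamma,\qquad\|A^{1/2}(h_k+\zeta)\|^2\ge\tfrac12\operatorname{tr}(A\Gamma)\ge\tfrac{\bar\lambda}{18}\operatorname{tr}\Gamma .
$$
The hypothesis on $n_k$ and (10) give $\|h_k\|^2\le(2R/\vartheta^2)\operatorname{tr}\Gamma$. Thus $\|h_k+\zeta\|^2\le4(1+R/\vartheta^2)\operatorname{tr}\Gamma$, and the step is $\beta$-curved. ∎

**Proof of Theorem 3.1.** Let $\mathcal T$ be the first $k$ such that $F_k>40F_0$ or $s_{k-1}$ is not $\beta$-curved. For $k<\mathcal T$ we have $H_k\preceq\Lambda I$ and $\|\nabla F(x_k)\|^2\le80F_0$. By (8) and (10),
$$
N_k\ge\frac{\operatorname{tr}\Sigma}{(m+1)^2(\theta^2+\nu^2)\Lambda^2\|\nabla F(x_k)\|^2}. \tag{11}
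$$
This is at least one by the assumption on $F_0$. Hence $n_k\le2RN_k$, and Lemma B.1 applies.

For $k<\mathcal T$ we also have $\|p_k\|^2\le\Lambda G_k$, so (6) accepts the steplength $\alpha$. As in the descent lemma of Bollapragada et al. (2018b), conditions (1) and (4) give
$$
\mathbb E_k\|s_k\|^2\le\alpha^2(1+\theta^2+\nu^2)\|h_k\|^2\le D_k:=\alpha\nabla F(x_k)^Th_k,
$$
and therefore $\mathbb E_kF_{k+1}\le F_k-D_k/2$. Thus $F_{k\wedge\mathcal T}$ is a nonnegative supermartingale, and
$$
\mathbb E\sum_{k<\mathcal T}\|s_k\|^2\le\mathbb E\sum_{k<\mathcal T}D_k\le2F_0 .
$$
By the maximal inequality, Markov's inequality and Lemma B.1, each of the following events has probability at most $1/40$:

- $F_{k\wedge\mathcal T}>40F_0$ for some $k$;
- $\sum_{k<\mathcal T}\|s_k\|^2>80F_0$;
- $\sum_{k<\mathcal T}D_k>80F_0$;
- some $s_k$ with $k<\min(K,\mathcal T)$ is not $\beta$-curved.

Outside these events, $\mathcal T>K$, and for $k\le K$,
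$$
\|x_k-x_0\|^2\le80KF_0=40K\mu\|x_0\|^2\le\tfrac14\|x_0\|^2 .
$$
Hence $F_k\ge\frac\mu2\|x_k\|^2\ge F_0/4$. Moreover, (8) gives $\sum_{k<K}\|\nabla F(x_k)\|^2\le80(m+1)F_0/\alpha$. The sample bound now follows from (11) and Cauchy–Schwarz. ∎

## C Analysis of the Norm Test

In this appendix the problem is a valley, $m\ge2$, and the trial steplengths lie in $[0.95\alpha,\alpha]$. Constants may depend on $m,\alpha,c_1$ unless we state otherwise. The three lemmas are deterministic and hold for any noise sequence.

Let $e$ be the first coordinate vector, and write $w_k=u_ke+v_k$ with $v_k\perp e$. Define
$$
T_j=(e^Tq_j)^2,\qquad\tau_k=\sum_{j\in W_k}T_j,\qquad\phi_k=\sqrt{1-\mu}\,\Pi_k^Te,\qquad M_k^\circ=I-\phi_k\phi_k^T,
$$
with $T_{-1}=0$. The matrix $M_k^\circ$ is obtained from (7) by setting $\gamma_k$ and all $\lambda_i$ equal to one. With $\varrho=\min_i\lambda_i\ge0.9$, it follows that
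$$
\varrho M_k^\circ\preceq M_k\preceq\gamma_kM_k^\circ,\qquad1\le\gamma_k\le\frac1{\varrho(1-T_{k-1})}. \tag{12}
$$
In particular, $\|p_k\|^2\le\gamma_kG_k$.

In $\Pi_k^Te$ the oldest projection acts first. Lemma A.1 with $a=e$ therefore gives
$$
e^TM_k^\circ e\le\mu+4\tau_k,\qquad M_k^\circ\succeq\frac{T_j}mI\quad(j\in W_k),\qquad M_k^\circ\succeq T_{k-m}I\quad(k\ge m). \tag{13}
$$
By (8), (12) and (13), $G_k\ge c\,(r_k^TAr_k+\tau_k\|r_k\|^2)$. Hence
$$
Y_k:=(\mu+\tau_k)\|w_k\|^2+\|v_k\|^2\le C(G_k+\|\xi_k\|^2), \tag{14}
$$
where $C$ depends only on $m$.

Put $\Delta_k=\alpha_kG_k$ and $U_k=\Delta_k+\|\xi_k\|^2$. By (6), $\|w_{k+1}-w_k\|^2\le2\Delta_k$, and the batch objective decreases by an amount in $[c_1\Delta_k,\Delta_k]$. The decrease of $F$ differs from this by at most $\sqrt{2\Delta_k}\,\|\xi_k\|$. Thus
$$
\tfrac{c_1}2\Delta_k-\|\xi_k\|^2/c_1\le F_k-F_{k+1}\le2U_k. \tag{15}
$$

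The scaling $\gamma_k$ can be as large as $\kappa$, and the line search may then return a tiny steplength. The next proof shows that this cannot happen twice in a row.

**Lemma C.1.** *For every $k\ge0$,*
$$
Z_k:=(\mu+T_{k-1})\|w_k\|^2+\|v_k\|^2\le C(U_k+U_{k+1}).
$$

*Proof.* By (6), $\alpha_i\ge\min\{0.95\alpha,\ (1-c_1)G_i/\|p_i\|^2\}$. This is at least a constant whenever $\gamma_i\le4/\varrho$.

Suppose that both $\gamma_k$ and $\gamma_{k+1}$ exceed $4/\varrho$. Then $T_{k-1},T_k>3/4$, so $|q_{k-1}^Tq_k|\ge1/2$. Since $M_kq_{k-1}=q_{k-1}$,
$$
\tfrac12\|p_k\|\le|q_{k-1}^Tp_k|=|q_{k-1}^Tr_k|\le\|r_k\|.
$$
Also $G_k\ge\frac{3\varrho}{4m}\|r_k\|^2$ by (12) and (13). Hence $G_k/\|p_k\|^2\ge1/(6m)$.

In all cases, then, $\alpha_i\ge c$ for some $i\in\{k,k+1\}$, and (14) gives $Y_i\le CU_i$. If $i=k$, we use $Z_k\le Y_k$. If $i=k+1$, we use $Z_k\le2Y_{k+1}+C\Delta_k$, which holds because $T_{k-1}\le\tau_{k+1}$ when $m\ge2$. ∎

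Given $\delta>0$, call an interval of indices $[k_0,k_0+L)$ *stalled* if the sum of $U_k$ over it is less than $\delta F_{k_0}$. Call $k$ an *inner* index if $k_0+m\le k\le k_0+L-3$. The iteration is homogeneous in $(w,\xi)$, so on such an interval we normalize $\|w_{k_0}\|=1$.

The main step is that on a stalled interval the potential
$$
\Phi_k=0.78\,\alpha\tau_k-\tfrac12\|v_k\|^2
$$
increases, up to noise, in proportion to its own absolute value.

**Lemma C.2.** *There is a constant $c_m>0$, depending only on $m$, such that the following holds for all sufficiently small $\delta$. At every inner index of a stalled interval, we have $\frac12\le\|w_k\|^2\le\frac43$ and $|\Phi_k|,|\Phi_{k+1}|\le1$. Moreover, $|\Phi_k|+\mu\le2Y_k$ and*
$$
\Phi_{k+1}-\Phi_k\ge\alpha\bigl(c_mY_k-10\|\xi_k\|^2\bigr). \tag{16}
$$

*Proof.* By (15), $\|w_k\|^2=1+O(\delta)$ throughout the interval, and so $\|r_k\|^2=1+O(\sqrt\delta)$. Let $k$ be inner. By Lemma C.1, the quantities $\|v_k\|^2$, $\|v_{k+1}\|^2$ and $T_{k-m},\dots,T_k$ are all $O(\delta)$. This proves every claim except (16).

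By (12), $\gamma_k\le\bar\gamma:=(1+C\delta)/\varrho\le3/2$, so the trial steplength is accepted. By (12) and (13), the spectrum of $M_k$ lies in $[S,\bar\gamma]$, where $S=\varrho T_{k-m}$. Evaluating the form $(\bar\gamma I-M_k)(M_k-SI)\succeq0$ at $r_k$ gives
$$
\|p_k\|^2+\bar\gamma S\|r_k\|^2\le(\bar\gamma+S)G_k .
$$
Since $1/\varrho\le10/9$, for small $\delta$ this implies
$$
\|p_k\|^2+T_{k-m}\le\tfrac98G_k. \tag{17}
$$

Next, $v_k^Tp_k=G_k-\xi_k^Tp_k-u_ke^Tp_k$, and
$$
|u_ke^Tp_k|=|u_k|\sqrt{T_k}\,\|p_k\|\le\tfrac34u_k^2T_k+\tfrac13\|p_k\|^2\le0.78\,T_k+\tfrac13\|p_k\|^2 .
$$
Using $\alpha_k\le1$ and then (17), we obtain
$$
\begin{aligned}
\tfrac12\|v_k\|^2-\tfrac12\|v_{k+1}\|^2&\ge\alpha_k\bigl(v_k^Tp_k-\tfrac12\|p_k\|^2\bigr)\\
&\ge\alpha_k\bigl(G_k-\tfrac56\|p_k\|^2-0.78\,T_k-\xi_k^Tp_k\bigr)\\
&\ge\alpha_k\bigl(\tfrac1{16}G_k+\tfrac56T_{k-m}-0.78\,T_k-\xi_k^Tp_k\bigr).
\end{aligned}
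$$
Now $\tau_{k+1}-\tau_k=T_k-T_{k-m}$ and $\frac56\cdot0.95>0.78$. Also $|\xi_k^Tp_k|\le G_k/32+9\|\xi_k\|^2$ by (17). Therefore
$$
\Phi_{k+1}-\Phi_k\ge\alpha_k\bigl(G_k/32-9\|\xi_k\|^2\bigr),
$$
and (14) gives (16). ∎

We combine this lemma with an elementary observation.

**Observation.** A sequence in $[-1,1]$ whose consecutive terms satisfy $\Phi'-\Phi\ge c(|\Phi|+\mu)$ has $O(\log\kappa)$ terms.

Indeed, $|\Phi|+\mu$ always lies in $[\mu,2]$. It shrinks by a factor $1-c$ between negative terms and grows by a factor $1+c$ between nonnegative ones.

**Lemma C.3.** *Let $\delta\le1$ and $L=O(\log\kappa)$. Suppose that no interval of length $L$ in $[0,K)$ is stalled, and that*
$$
\sum_{j=k}^{l-1}\|\xi_j\|^2\le\frac{c_1^2\delta}8F_k\qquad\text{whenever }k<l\le\min(k+L,K). \tag{18}
$$
*Then (5) holds.*

*Proof.* Summing (15) gives $F_l\le2F_k$ for all such $k$ and $l$. If $l=k+L$, then $\sum_{j=k}^{l-1}U_j\ge\delta F_k$, and the same sum gives $F_l\le(1-c_1\delta/4)F_k$. Hence $F_k\le2(1-c_1\delta/4)^{\lfloor k/L\rfloor}F_0$. ∎

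**Proof of Theorem 3.2.** Given the past, $\xi_k\sim N(0,I/n_k)$. By (9), with the stated probability $\|\xi_k\|^2\le2d/n_k$ for all $k<K$. Since $\operatorname{tr}\Sigma\ge0.45d$, the norm test then gives
$$
\|\xi_k\|^2\le5\eta^2w_k^TAw_k\le5\eta^2\min(Y_k,Z_k,2F_k). \tag{19}
$$

Fix $\delta$ as in Lemma C.2, and require $100\eta^2\le c_m$. On a stalled interval, (16) and (19) give
$$
\Phi_{k+1}-\Phi_k\ge\tfrac14\alpha c_m(|\Phi_k|+\mu)
$$
at all inner indices. By the observation, there is an $L=O(\log\kappa)$ such that no interval of length $L$ is stalled.

It remains to verify (18). By (19), $\|\xi_j\|^2+\|\xi_{j+1}\|^2\le C\eta^2(Z_j+\Delta_j)$. For small $\eta$, Lemma C.1 therefore yields $Z_j\le C(\Delta_j+\Delta_{j+1})$, and hence
$$
\|\xi_j\|^2\le C\eta^2(\Delta_j+\Delta_{j+1})\qquad(j\le l-2).
$$
For the last index, (19) gives $\|\xi_{l-1}\|^2\le20\eta^2(F_l+\Delta_{l-1})$. Let $\Xi$ be the sum in (18). These bounds and (15) give
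$$
\Xi\le C\eta^2\Bigl(F_l+\frac{c_1}2\sum_{j=k}^{l-1}\Delta_j\Bigr)\le C\eta^2\bigl(F_k+\Xi/c_1\bigr).
$$
This implies (18) for small $\eta$, and Lemma C.3 completes the proof. ∎

## D The Critical Batch Size

The valley is now round, so $\varrho=1$. Put $\sigma_k^2=d/n_k=\chi_k\mu\|w_k\|^2$. Let $\mathcal L_k$ be the span of $e$, $w_k$ and the $q_j$ with $j\in W_k$. This space has dimension at most $m+2$, contains $\phi_k$, and is determined before $S_k$ is drawn.

For $\varepsilon\in(0,1/2]$, consider the event
$$
\bigl|\|\xi_k\|^2-\sigma_k^2\bigr|\le\varepsilon\sigma_k^2,\qquad|a^T\xi_k|\le\varepsilon\sigma_k\|a\|\quad\text{for all }a\in\mathcal L_k. \tag{20}
$$
By (9) and the tail bound for a chi-squared variable with at most $m+2$ degrees of freedom, it fails with conditional probability at most $Ce^{-cd}$. We assume that it holds at every iteration under consideration. This accounts for the probabilities in Theorem 3.4.

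In the estimates below, $O(\cdot)$ is uniform in $\alpha,\mu,\varepsilon$ and $d$. The notation $o(\cdot)$ refers to the limit $(\alpha,\mu,\varepsilon)\to0$, uniformly in $d$ and in the iteration.

**Lemma D.1.** *Suppose that $\|w_k\|\le2$ and that $\tau_k$, $\|v_k\|^2$ and $\sigma_k^2$ are $O(\mu)$. Then*
$$
\|p_k\|=O(\sqrt\mu),\qquad p_k=M_k^\circ w_k+\xi_k+o(\sqrt\mu),\qquad\|p_k\|^2=\|M_k^\circ w_k\|^2+\sigma_k^2+o(\mu),
$$
*and $a^Tp_k=a^TM_k^\circ w_k+o(\mu)$ for each $a\in\{e,v_k,w_k\}$.*

*Proof.* By (13) and $0\preceq M_k^\circ\preceq I$,
$$
\|M_k^\circ a\|^2\le a^TM_k^\circ a=O(\mu)\qquad\text{for }a\in\{e,v_k,w_k,r_k\}.
$$
By (12), the matrix $E=M_k-M_k^\circ$ satisfies $0\preceq E\preceq O(\mu)M_k^\circ$. Hence $\|Er_k\|=O(\mu^{3/2})$ and $a^TEr_k=O(\mu^2)$. Now write
$$
p_k=M_k^\circ w_k+M_k^\circ\xi_k+Er_k .
$$
By (20), $M_k^\circ\xi_k=\xi_k+o(\sqrt\mu)$. Also $(M_k^\circ a)^T\xi_k=o(\mu)$ for $a\in\{e,v_k,w_k\}$, since $M_k^\circ a\in\mathcal L_k$. All claims follow. ∎

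The next lemma shows that when $\chi<2m$, the quantity $Y_k$ cannot remain at the noise level. The point is that each of the $m$ pairs in memory contributes to the growth of $M_k$ along the floor.

**Lemma D.2.** *Assume that $\chi_k\le\chi<2m$ for all $k$, and let $B>0$. There is an integer $J$, depending only on $m,\chi,B$, such that if $\alpha,\mu,\varepsilon$ are small enough, then for every $k_1\ge m$,*
$$
\sum_{k=k_1}^{k_1+J-1}Y_k\ge BJ\mu\|w_{k_1}\|^2 .
$$

*Proof.* Put $c_0=\frac12(1-\chi/(2m))$, and choose $J$ with $c_0(J/(2m)-1)>9B$. Normalize $\bar w=w_{k_1}$ to be a unit vector. After changing the sign of $e$ if necessary, $e^T\bar w\ge0$. Suppose that the claim fails, so that $Y_k=O(\mu)$ on the block $[k_1,k_1+J)$. By induction on $k$, Lemma D.1 applies throughout the block, and
$$
\|w_k-\bar w\|=O(\alpha\sqrt\mu)=o(\sqrt\mu).
$$

*Step 1: a measure of what the memory has learned.* For $k$ in the block and $0\le i\le m$, let $\phi_{k,i}$ be the vector obtained from $\sqrt{1-\mu}\,e$ by applying the $i$ oldest projections in $W_k$. Define
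$$
\psi_{k,i}=\bar w-\phi_{k,i},\qquad X_{k,i}=2\bar w^T\psi_{k,i},
$$
and write $\psi_k$ and $X_k$ when $i=m$. We have $\|\bar w-e\|=O(\sqrt\mu)$, so Lemma A.1 gives $\|\psi_{k,i}\|=O(\sqrt\mu)$ and $1-\|\phi_{k,i}\|^2=O(\mu)$. Moreover,
$$
X_{k,i}=\|\psi_{k,i}\|^2+1-\|\phi_{k,i}\|^2\ge\|\psi_{k,i}\|^2+\mu. \tag{21}
$$
In particular, $\mu\le X_{k,i}=O(\mu)$.

A direct computation gives
$$
M_j^\circ\bar w=\psi_j+\tfrac12X_j\phi_j,\qquad\bar w^TM_j^\circ\bar w=X_j-\tfrac14X_j^2 .
$$
By (13), the second identity implies $X_j\le2(\mu+4\tau_j)+2\|v_j\|^2+o(\mu)\le9Y_j$. With Lemma D.1 and (21), the two identities also give
$$
p_j=\psi_j+\xi_j+o(\sqrt\mu),\qquad\bar w^Tp_j=X_j+o(\mu),\qquad\|p_j\|^2\le X_j+(\chi-1)\mu+o(\mu).
$$
Consequently,
$$
\rho_j:=\frac{\bar w^Tp_j}{\|p_j\|^2}\ge\frac{X_j}{X_j+\chi\mu}. \tag{22}
$$

*Step 2: the effect of one pair.* Fix $k\ge k_1+m$ in the block and $1\le i\le m$. Let $j=k-m+i-1$, so that $\phi_{k,i}=Q_j\phi_{k,i-1}$. Then
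$$
X_{k,i}=X_{k,i-1}+2\rho_j\bigl(\bar w^Tp_j-p_j^T\psi_{k,i-1}\bigr).
$$
The vector $w_j-\phi_{k,i-1}$ belongs to $\mathcal L_j$ and differs from $\psi_{k,i-1}$ by $o(\sqrt\mu)$. Hence $\xi_j^T\psi_{k,i-1}=o(\mu)$, and (21) yields
$$
2p_j^T\psi_{k,i-1}\le\|\psi_j\|^2+\|\psi_{k,i-1}\|^2+o(\mu)\le X_j+X_{k,i-1}-2\mu+o(\mu).
$$
It follows that
$$
X_{k,i}\ge(1-\rho_j)X_{k,i-1}+\rho_j\bigl(X_j+2\mu-o(\mu)\bigr). \tag{23}
$$
We use (23) when $\rho_j\le1$. When $\rho_j>1$, the identity $q_j^T\psi_{k,i}=q_j^T\bar w$ and (21) give instead
$$
X_{k,i}\ge\mu+\rho_j\,\bar w^Tp_j\ge X_j+\mu-o(\mu). \tag{24}
$$

*Step 3: the effect of $m$ pairs.* Let $\underline X=\min_{j\in W_k}X_j$ and $X^*=\underline X+(1-c_0)\mu$. By (22)–(24),
$$
(X^*-X_{k,i})_+\le\Bigl(1+\frac{\underline X}{\chi\mu}\Bigr)^{-1}(X^*-X_{k,i-1})_+ .
$$
The initial deficit is at most $\underline X$, because $X_{k,0}\ge\mu$. For $t\ge0$ and $m\ge2$,
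$$
t(1+t)^{-m}\le\frac1m\Bigl(1-\frac1m\Bigr)^{m-1}\le\frac1{2m}.
$$
Applying this with $t=\underline X/(\chi\mu)$, we obtain
$$
X_k\ge X^*-\frac{\chi\mu}{2m}=\min_{j\in W_k}X_j+c_0\mu .
$$
Thus $9Y_k\ge X_k\ge c_0\mu\lfloor(k-k_1)/m\rfloor$ on the block. The average of the right-hand side is at least $c_0\mu(J/(2m)-1)>9B\mu$, a contradiction. ∎

**Proof of Theorem 3.4(a).** Apply Lemma D.2 with $B=160m/c_m$, which does not depend on $\alpha$. Fix $\alpha$ and $\varepsilon$ as small as that lemma requires, and then fix $\delta$ as in Lemma C.2.

At the inner indices of a stalled interval, (20) gives $\|\xi_k\|^2\le4m\mu$. Divide these indices into consecutive blocks of length $J$, discarding any remainder. By Lemma D.2, each block satisfies
$$
c_m\sum Y_k\ge80mJ\mu\ge20\sum\|\xi_k\|^2 .
$$
Summing (16) over the block that starts at $k_1$ gives
$$
\Phi_{k_1+J}-\Phi_{k_1}\ge\tfrac12\alpha c_mY_{k_1}\ge\tfrac14\alpha c_m(|\Phi_{k_1}|+\mu).
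$$
By the observation in Appendix C, there are $O(\log\kappa)$ blocks. Hence no interval of some length $L=O(\log\kappa)$ is stalled.

Finally, $\|\xi_j\|^2\le6m\mu F_j$ at every iteration, so (15) gives $F_{j+1}\le(1+6m\mu/c_1)F_j$. Since $\mu L\to0$ as $\kappa\to\infty$, condition (18) holds for large $\kappa$. Lemma C.3 gives (5). ∎

**Proof of Theorem 3.4(b).** Normalize $w_0=e$, so that $\sigma_k^2=\chi\mu$. Choose $\delta\in(0,1/8]$ with $20m(1+2\delta)^2<\chi$. We show by induction that, for $k\le\delta\kappa/3$,
$$
T_j\le\frac\mu{5m}\quad(j<k),\qquad\|v_k\|^2\le(1+2\delta)^2\frac\mu5,\qquad|u_k-1|\le3k\mu. \tag{25}
$$

These bounds hold at $k=0$. If they hold at $k$, then $\tau_k\le\mu/5$ and $|u_k-1|\le\delta$, and Lemma D.1 applies. Let $b_k$ be the component of $M_k^\circ e$ orthogonal to $e$. By Lemma A.1, $\|b_k\|^2\le\tau_k\le\mu/5$ and $\phi_k^Tv_k=O(\mu)$. With (13), we obtain
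$$
|e^Tp_k|\le(\mu+4\tau_k)|u_k|+\|b_k\|\|v_k\|+o(\mu)\le2(1+2\delta)\mu+o(\mu).
$$
This is at most $3\mu$, which propagates the third bound in (25). Since $\|p_k\|^2\ge\chi\mu-o(\mu)$, it also gives
$$
T_k\le\frac{4(1+2\delta)^2+o(1)}{\chi}\,\mu\le\frac\mu{5m}.
$$

For the second bound, Lemma D.1 gives $v_k^Tp_k=\|v_k\|^2+u_kb_k^Tv_k+o(\mu)$. Since $\alpha_k\|p_k\|^2=o(\mu)$,
$$
\|v_{k+1}\|^2\le(1-\alpha_k)\|v_k\|^2+\alpha_k\bigl(u_k^2\|b_k\|^2+o(\mu)\bigr)\le(1+2\delta)^2\frac\mu5 .
$$
This proves (25). In particular, $F_k\ge(1-\delta)^2F_0>F_0/2$.

It remains to check the tests, for which we return to the original variables. By (25),
$$
\frac{s_j^TAs_j}{\|s_j\|^2}=\frac1{q_j^TA^{-1}q_j}\ge\frac1{1+T_j/\mu}\ge\frac56 ,
$$
so $H_k\preceq12mI$ by Lemma A.2. Thus $V_k^\parallel\le(12m)^2$ and $V_k^\perp\le(12m)^2d$. On the other hand, (8) gives
$$
n_0\|h_k\|^2\ge\frac{2\mu F_k\,n_0}{(m+1)^2}\ge\frac d{2\chi(m+1)^2}.
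$$
Hence the IPQN test holds if $\theta^2\ge C/d$, and the orthogonality test holds if $\nu^2\ge C$. ∎
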